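# THE OPTIMAL SPARSITY EXPONENT FOR POLYNOMIAL SINGLE INDEX MODELS WITH NORMALLY DOMINATED REGRESSORS

Claude

*Autonomous unpublished manuscript*

We study sparse single index models in which the link is an unknown polynomial of fixed degree at most $k$, the errors are independent of the regressors, and the $d$ regressors have an unknown density bounded by $C$ times the standard normal density. We identify an integer $r=r(k,C)$ that governs the cost of having $s$ relevant regressors. Under regularity conditions, a polynomial-time estimator attains the rate $\sqrt{s\log d/n}$ once $n\gtrsim s^r\log d$. When $d\ge s^{2+\epsilon}$, the exponent $r$ cannot be lowered by statistical query procedures with polynomially many queries, or by low-degree tests. For normal regressors it is known that $r(k,1)=2$. Our main result is that $r(k,C)/k\to1/2$ for every fixed $C>1$, and this remains true when $C-1$ is exponentially small in $k$ at a sufficiently slow rate. For $C\ge e^{12k}$ the exponent is exactly $k$.

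## 1. INTRODUCTION

A single index model with a polynomial link becomes a linear regression once it is expanded in products of Hermite polynomials. Dong and Tu (2024) use this fact to estimate a sparse index by penalized least squares, without assuming that the regressors are normal. The price is a large number of small coefficients. With $s$ relevant regressors and a link of degree $k$, their signal condition requires $n\gg s^{2k}\log d$ (see Section 2.1).

For normal regressors this price is avoidable. Transforming the response removes the degree from the exponent (Chen and Meka, 2020), because a polynomial link has generative exponent at most two (Damian et al., 2024). The sparse theory of Chen et al. (2026) then gives sample sizes of order at most $s^2$, up to logarithms. One might hope for the same whenever the regressor density is dominated by the normal density.

This paper shows that the hope fails, and finds how far the exponent $2k$ can be reduced. Suppose that the density is at most $C$ times the standard normal density. The contributions are as follows.

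First, we define an exponent $r(k,C)$ through a one-dimensional extremal problem and determine its growth:

| Bound on the density ratio | Exponent $r(k,C)$ |
|---|---|
| $C=1$ (known) | $2$ |
| any fixed $C>1$ | $(1/2+o(1))k$ as $k\to\infty$ |
| $C\ge e^{12k}$ | $k$ |

Second, under the conditions of Section 3.1, we construct a polynomial-time estimator that needs $O(s^{r}\log d)$ observations. It selects exactly the relevant variables when their coefficients are of order at least $s^{-1/2}$.

Third, for $d\ge s^{2+\epsilon}$ we show that the exponent $r$ is necessary for statistical query procedures and for low-degree tests. These are restricted models of computation, and no claim is made about all polynomial-time algorithms. The regressor density is a nuisance parameter, and in the hard examples it depends on the index.

Several papers are closely related. Diakonikolas, Kane, and Stewart (2017) introduced lower bounds that hide a quadrature rule along one direction, and Diakonikolas et al. (2024) proved such bounds for truncated normal data. Damian et al. (2024) construct smooth nonpolynomial links with arbitrary generative exponent under a normal design. Diakonikolas et al. (2026) study classification under normally dominated designs, obtain exponents up to constant factors, and repair moments by a small correction of the density. Our screening step follows the conditional moment iteration of Diakonikolas et al. (2025), and the refitting step resembles that of Cai, Li, and Ma (2016). The passage from matched moments to lower bounds is standard. The main novelty is the solution of the extremal problem, with its sharp constant $1/2$, together with an estimator that attains the exact exponent under an unknown design.

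Section 2 defines the exponent and the estimator, and Section 3 states their properties. Section 4 gives the lower bounds, Section 5 works out a cubic example, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* The standard normal density and law are $\phi$ and $\gamma$, or $\phi_d$ and $\gamma_d$ on $\mathbb R^d$, and $G\sim\gamma$. The $h_j$ are the orthonormal Hermite polynomials for $\gamma$, and $\mathcal P_m$ is the space of real polynomials of degree at most $m$. The norm $\|\cdot\|$ is Euclidean for vectors and arrays, and is that of $L^2(\gamma)$ for functions. We write $\mathcal FF(\omega)=\int e^{-i\omega z}F(z)\,dz$. Soft thresholding, $S_\tau(z)=\operatorname{sgn}(z)(|z|-\tau)_+$, acts entrywise.

## 2. METHODOLOGY

### 2.1. The Model and Its Linearization

Consider
$$y_t=g(x_t'\theta_0)+\epsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$
where $g=\sum_{i=0}^kc_ih_i$ with $k\ge2$, and $\theta_0\in\mathbb R^d$ is a unit vector whose support $J$ has at most $s$ elements. The parameters $(\theta_0,g)$ and $(-\theta_0,g(-\,\cdot))$ are equivalent.

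For a multi-index $p$, put $\mathcal H_p(x)=\prod_lh_{p_l}(x_l)$. Every unit vector $v$ satisfies
$$h_j(v'x)=\sum_{|p|=j}\binom jp^{1/2}v^p\,\mathcal H_p(x)=\langle \mathbf H_j(x),v^{\otimes j}\rangle\tag{2.2}$$
(Dong and Tu, 2024, Lemma A.1). Here the array $\mathbf H_j(x)$ has entry $\binom jp^{-1/2}\mathcal H_p(x)$ at $(i_1,\dots,i_j)$, where $p_l$ counts the occurrences of $l$ among $i_1,\dots,i_j$.

Suppose that $|J|=s$ and $c_k\ne0$. The linear regression obtained from (2.2) then has $s_0\ge s^k/k!$ nonzero coefficients among $K\ge d$. The smallest has modulus $2\zeta_n\le|c_k|s^{-k/2}$. Assumption 3.5(i) of Dong and Tu requires $\sqrt{s_0\log K/n}=o(\zeta_n)$. For a fixed link, this forces $n/(s^{2k}\log d)\to\infty$.

### 2.2. The Sparsity Exponent

**DEFINITION 2.1.** *Let $g$ be a nonconstant polynomial and let $Z$ have density $f$. The pair $(g,f)$ is* exact to order $m$ *if*
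$$E[h_j(Z)\mid g(Z)]=0\quad\text{a.s.},\qquad 1\le j\le m.$$
*For $C\ge1$, let $r(k,C)$ be the largest $r$ such that some pair with $g\in\mathcal P_k$ and $f\le C\phi$ is exact to order $r-1$.*

Exactness means that each level set of $g$ carries a quadrature rule for the normal law. The exponent is nondecreasing in $k$ and $C$, and
$$2\le r(k,C)\le k.$$
Indeed, $(z^2,\phi)$ is exact to order one, while exactness to order $k$ would give $g(Z)=Eg(G)$ a.s. Also $r(k,1)=2$, because $G^2>1$ whenever $|g(G)|$ is large enough.

### 2.3. Recovery of the Index Vector and Link Function

Write $r=r(k,C)$ and $g_c=\sum_{i\le k}c_ih_i$, and define
$$\mathcal R(u,c)=E[g_c(u'x)^2-2y\,g_c(u'x)],\qquad \Phi(u,c)=\mathcal R(u,c)+(\|u\|^2-1)^2.$$
The procedure uses a finite set $\Omega\subset\mathbb Q^2$ and constants $\eta,\varepsilon_0,\varepsilon_1,\rho,\mu\in(0,1)$. They are fixed in Appendix C and depend only on $k$, $C$ and the bound $B$ of Section 3.1. Expectations are estimated by medians of means, with fresh observations in each round.

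**Screening step.** Put $\kappa=\eta/(4\sqrt C)$. Start with the list $\mathcal U=\{(1,0,\dots,0)'\}$ and $m=s$, and perform $\lceil2/(\kappa\varepsilon_1)^2\rceil$ rounds. In each round, do the following for every $u$ listed at the start of the round, every $(\omega,\xi)\in\Omega$, $\psi\in\{\cos,\sin\}$ and $1\le j\le r$.

1. Estimate each entry of $M=E[\psi(\omega y+\xi u'x)\mathbf H_j(x)]$ within $\tau=\eta(2m)^{-r/2}/2$. Apply $S_\tau$ and arrange the result as a $d\times d^{j-1}$ matrix $\widetilde M$.
2. Take the leading $\lceil4C/\eta^2\rceil$ left singular vectors of $\widetilde M$, or all of them if there are fewer. In each, set to zero the entries of modulus below $\kappa/\sqrt{2m}$, and then remove the component along $u$. If the result is nonzero, normalize it to a unit vector $w$.
3. For each such $w$, add to $\mathcal U$ the vectors $u\cos\vartheta+w\sin\vartheta$ with $\vartheta\in\kappa\varepsilon_1\mathbb Z\cap[0,2\pi]$.

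At the end of each round, multiply $m$ by $1+2/\kappa^2$.

**Validation step.** Estimate $\mathcal R(u,c)$ within $\rho/4$ for all $u\in\mathcal U$ and all $c$ in a finite $\varepsilon_1$-net of the set $\mathcal C$ of Assumption 3.3. Let $b_0=(u,c)$ minimize the estimate.

**Refitting step.** Put $\lambda=1-\mu^2/2$ and $\tau_i=\mu^2\varepsilon_0\lambda^i/(4\sqrt{s+k+1})$. Estimate $\nabla\Phi(b_i)$ entrywise within $\tau_i$, and set
$$b_{i+1}=S_{\tau_i}\big(b_i-\mu\widehat{\nabla\Phi}(b_i)\big).$$
The number of iterations is $O(\log n)$ and is specified in Appendix C. From the last iterate $(u,c)$, return
$$\widehat\theta=u/\|u\|,\qquad \widehat g=g_c,\qquad \widehat J=\{j:|\widehat\theta_j|>1/(2B\sqrt s)\}.$$

## 3. ASYMPTOTIC THEORY

### 3.1. Assumptions

Fix $k\ge2$, $C\ge1$ and $B\ge2$, and let $d\ge2$ and $1\le s\le d$.

**Assumption 3.1.** The pairs $(x_t,\epsilon_t)$ are independent copies of $(x,\epsilon)$, and $\epsilon$ is independent of $x$. Moreover, $E\epsilon=0$, $E\epsilon^4\le B^4$, and $|Ee^{i\omega\epsilon}|\ge e^{-B^2\omega^2}$ for all real $\omega$.

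**Assumption 3.2.** The vector $x$ has a density bounded by $C\phi_d$.

**Assumption 3.3.** The unit vector $\theta_0$ has at most $s$ nonzero entries. The coefficients of $g$ belong to $\mathcal C=\{c\in\mathbb R^{k+1}:\|c\|\le B,\ \sum_{i\ge1}c_i^2\ge B^{-2}\}$.

Assumption 3.1 covers normal errors with variance at most $B^2/2$, and the error law need not be known. Assumption 3.2 describes a normal population subject to selection on the regressors, with a fraction $1/C$ retained. For every unit index it implies the tail bound in Assumption 3.2 of Dong and Tu (2024), and it is stronger than that bound. All regressors may be unbounded. Dong and Tu also treat nonpolynomial links and asymptotic normality, which we do not.

### 3.2. Asymptotic Properties

**THEOREM 3.1.**

1. *For every $\delta\in(0,1/2)$ there are $a>0$ and $k_0$ such that*
$$\Big|\frac{r(k,C)}k-\frac12\Big|\le\delta\qquad\text{whenever } k\ge k_0\text{ and } 1+e^{-ak}\le C\le e^{ak}.$$
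*In particular, $r(k,C)/k\to1/2$ for every fixed $C>1$.*
2. *If $k\ge2$ and $C\ge e^{12k}$, then $r(k,C)=k$, and this value is attained by $g=h_k$.*

Thus discarding an exponentially small fraction of a normal population can raise the exponent from 2 to nearly $k/2$. Discarding 99 percent of it raises the exponent no further, to first order.

The constant has a geometric explanation. For $p\in\mathcal P_m$, both $p\phi$ and its Fourier transform are concentrated on $[-\sqrt{2m},\sqrt{2m}]$. A polynomial of degree $k$ that stays bounded on this interval oscillates near the origin with frequency at most about $k/\sqrt{2m}$. It escapes detection by $\mathcal P_m$ when this frequency exceeds $\sqrt{2m}$, that is, when $m<k/2$.

**THEOREM 3.2.** *Let Assumptions 3.1–3.3 hold and let $r=r(k,C)$. There are constants $A$ and $A'$, depending only on $(k,C,B)$, with the following properties.*

1. *If $n\ge As^r\log d$, then with probability at least $1-1/d$ there is a sign $\sigma$ such that*
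$$\|\widehat\theta-\sigma\theta_0\|+\|\widehat g-g(\sigma\,\cdot)\|\le A'\sqrt{s\log d/n}.$$
2. *On the same event $\widehat J=J$, provided that $\min_{j\in J}|\theta_{0j}|\ge1/(B\sqrt s)$.*

*For fixed $(k,C,B)$, the procedure uses a number of arithmetic operations, elementary function evaluations and singular value decompositions that is polynomial in $n$ and $d$.*

The constants come from compactness arguments and are not explicit. The theorem establishes that the exponent is attainable, and is not a practical recipe. If the screening step is replaced by a fine net of all $s$-sparse unit vectors, the same proof gives part 1 for $n\ge As\log d$, in exponential time. The obstacle to estimation in the next section is therefore computational.

## 4. LOWER BOUNDS IN HIGH DIMENSION

A statistical query procedure sees the data only through an oracle (Feldman et al., 2017). It submits functions $q(x,y)\in[0,1]$, chosen adaptively. If $p=Eq$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This is the accuracy of an average of $n$ observations.

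Let $(g,f)$ attain $r=r(k,C)$, normalized so that $Eg(G)=0$ and $\|g\|=1$. For a unit vector $\theta$, let $P_\theta$ be the law of $(x,y)$ in (2.1) with index $\theta$, standard normal errors and regressor density
$$\phi_d(x)\,f(\theta'x)/\phi(\theta'x).$$
For $s$-sparse $\theta$, Assumptions 3.1–3.3 hold. Let $\Theta$ consist of the vectors with $s$ entries equal to $\pm s^{-1/2}$ and the others zero. Let $\Theta_+=\{\theta\in\Theta:\theta_1>0\}$, which respects the sign normalization of Dong and Tu.

**THEOREM 4.1.** *Let $\nu$ be an integer with $1\le\nu\le s/2$, and let $d\ge s^2$ and $1\le n\le(s/\nu)^r/(32C)$. Consider any procedure that knows $(g,f)$, makes at most $Q$ queries to $\mathrm{VSTAT}(n)$, and returns a unit vector $\widehat\theta$ and a set $\widehat J$. There is a valid oracle such that, for $\theta$ uniform on $\Theta_+$ and $0<\varepsilon\le1$,*
$$P\big(|\widehat\theta'\theta|\ge\varepsilon\ \text{ or }\ \widehat J=\operatorname{supp}\theta\big)\le Q\,s^{3r/2}(s^2/d)^\nu+\frac2{s\varepsilon^2}.$$

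**COROLLARY 4.1.** *Fix $k,C,B$ and $\epsilon>0$, and let $s\to\infty$ with $d\ge s^{2+\epsilon}$. Under Assumptions 3.1–3.3, polynomially many queries to $\mathrm{VSTAT}(As^r)$ suffice for uniformly consistent estimation of $\pm\theta_0$, where $A=A(k,C,B)$. They also suffice for exact selection under the condition in Theorem 3.2(2). Conversely, for every $L$ there is $c>0$ such that neither task is possible with $d^L$ queries to $\mathrm{VSTAT}(cs^r)$.*

The low-degree criterion (Hopkins, 2018) also recovers the logarithmic factor. Let $P_0$ be the law under which $x\sim\gamma_d$ is independent of $y$, and $y$ has the marginal law common to all $P_\theta$.

**THEOREM 4.2.** *Let $d\ge4s^2$, $\Lambda=\log(d/s^2)$, $1\le\nu\le s/2$, $D\le\nu\Lambda/2$ and $n\le(s/\nu)^r\Lambda/(8C)$. Let $W\in L^2(P_0^{\otimes n})$ be a polynomial of degree at most $D$ in $x_1,\dots,x_n$, with coefficients depending arbitrarily on $y_1,\dots,y_n$. Then*
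$$\Big(\frac1{|\Theta|}\sum_{\theta\in\Theta}E_\theta W-E_0W\Big)^2\le2(s^2/d)^{1/4}\operatorname{Var}_0W.$$

Hence, when $d\ge s^{2+\epsilon}$, statistics of degree $O(\log d)$ cannot separate the model from independence unless $n\gtrsim s^r\log d$.

## 5. A CUBIC EXAMPLE

Take
$$g(z)=z^3-3z,\qquad f(z)=\frac{|z^2-2|}{2\sqrt2}\,1\{|g(z)|\le\sqrt2\}.$$
The support is $\{z^2\le2-\sqrt3\}\cup\{2\le z^2\le2+\sqrt3\}$. For $|y|\le\sqrt2$, the three roots $z_i$ of $g=y$ have nonnegative weights $w_i=(z_i^2-2)/g'(z_i)$. For $j=0,\dots,4$, the sums $\sum_iz_i^j/g'(z_i)$ equal $0,0,1,0,3$. Therefore
$$\sum_iw_i=1,\qquad \sum_iw_iz_i=0,\qquad \sum_iw_iz_i^2=1.$$
It follows that $f$ is a density, that $g(Z)$ is uniform, and that $(g,f)$ is exact to order two. The ratio $f/\phi$ is largest at $z^2=2+\sqrt3$, where it equals $\frac12\sqrt{3\pi}\,e^{1+\sqrt3/2}<10$. Thus $r(3,10)=3$, whereas $r(3,1)=2$.

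## 6. CONCLUSION

For polynomial links and a fixed bound $C>1$ on the density ratio, the exponent $2k$ in the signal condition for penalized Hermite regression can be divided by four, asymptotically in $k$. Statistical query procedures and low-degree tests can do no better when $d\ge s^{2+\epsilon}$. Two questions remain open. One is the transition of $r(k,e^{ak})/k$ from $1/2$ to $1$ as $a$ grows. The other is the exponent when the regressor density is known.

## APPENDIX

Part A states auxiliary results. Part B proves Theorem 3.1, and Part C proves the statistical results.

### A. Auxiliary Lemmas

The first lemma is classical. See Abramowitz and Stegun (1965, 22.14.17) for (1), Szegő (1975, Chapters 3, 5 and 6) for (2), Thangavelu (1993, Section 1.1) for (3), and Borwein and Erdélyi (1995, Chapter 5) for (4).

**LEMMA A.1.**

1. *(Cramér) $h_j(z)^2\le2e^{z^2/2}$ for all $j$ and real $z$.*
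2. *The function $h_N(z)e^{-z^2/4}$ solves $\chi''+(N+\frac12-\frac{z^2}4)\chi=0$. The zeros $x_1<\dots<x_N$ of $h_N$ lie in $[-2\sqrt N,2\sqrt N]$. Their Gauss weights are*
$$\lambda_i=\Big(\sum_{j<N}h_j(x_i)^2\Big)^{-1}=h_N'(x_i)^{-2}.$$
*(Chebyshev–Markov–Stieltjes) A law with the same moments as $\gamma$ up to order $2N-1$ gives mass at least $\lambda_i$ to $[x_{i-1},x_{i+1}]$, for $1<i<N$.*
3. *The functions $\psi_j(z)=\pi^{-1/4}h_j(\sqrt2z)e^{-z^2/2}$ are orthonormal in $L^2(dz)$, and $\mathcal F\psi_j=\sqrt{2\pi}(-i)^j\psi_j$. (Mehler) For $t>0$,*
$$\sum_je^{-2jt}\psi_j(z)^2=[\pi(1-e^{-4t})]^{-1/2}e^{-z^2\tanh t}.$$
4. *Let $q\in\mathcal P_k$. (Bernstein) $|q(\cos(u+i\tau))|\le e^{k|\tau|}\sup_{[-1,1]}|q|$ for real $u,\tau$. (Remez) If $|q|\le1$ on $[-1,1]$ outside a set of measure $\sigma\le1$, then $\sup_{[-1,1]}|q|\le e^{2k\sqrt\sigma}$.*

**LEMMA A.2.** *Let $(U,V)$ have a density bounded by $C\phi_2$, and let $r=r(k,C)$.*

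1. *There is $c_*=c_*(k,C)>0$ such that $Eq(U,V)^2\ge c_*\int q^2d\gamma_2$ for every polynomial $q$ of degree at most $k$.*
2. *For each $\varepsilon\in(0,1)$ there are a finite $\Omega\subset\mathbb Q^2$ and $\eta_*>0$, depending only on $(k,C,B,\varepsilon)$, such that*
$$\max_{(\omega,\xi)\in\Omega,\ 1\le j\le r}\big|E\big[e^{i\omega g_c(\alpha U+\beta V)+i\xi U}h_j(V)\big]\big|\ge\eta_*$$
*whenever $c\in\mathcal C$, $\alpha^2+\beta^2=1$ and $\beta\ge\varepsilon$.*

**Proof.** The density ratios $\pi:\mathbb R^2\to[0,C]$ with $\int\pi\,d\gamma_2=1$ form a weakly compact subset $\Pi$ of $L^2(\gamma_2)$. The integrands in both parts depend continuously on their parameters in the norm of $L^2(\gamma_2)$. Their expectations are therefore jointly continuous in $\pi$ and the parameters. Part 1 follows by restricting $q$ to the unit sphere, since a nonzero polynomial vanishes only on a null set.

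For part 2, fix $(\pi,c,\alpha,\beta)$ and suppose that the expectation vanishes for all rational $(\omega,\xi)$ and all $1\le j\le r$. By continuity and uniqueness of Fourier transforms in $\xi$, almost every $u$ satisfies
$$\int e^{i\omega g_c(\alpha u+\beta v)}h_j(v)\pi(u,v)\phi(v)\,dv=0\qquad(\omega\in\mathbb Q,\ 1\le j\le r).$$
The function $\bar\pi(u)=\int\pi(u,v)\phi(v)\,dv$ has $\gamma$-mean one. We can thus choose such a $u$ with $\bar\pi(u)\ge1$. The density $\pi(u,\cdot)\phi/\bar\pi(u)$ is then at most $C\phi$. By uniqueness of Fourier transforms in $\omega$, this density and the nonconstant polynomial $g_c(\alpha u+\beta\,\cdot)$ are exact to order $r$. This contradicts Definition 2.1.

So at every point of the compact parameter set, one of these continuous functions is nonzero. A finite subcover yields $\Omega$ and $\eta_*$. □

**LEMMA A.3.** *Let $EW(x,y)^4\le K$ and $\tau,\beta\in(0,1/2)$. Then $EW$ can be estimated within $\tau$, with failure probability at most $\beta$, from $O_K(\tau^{-2}\log(1/\beta))$ observations. It can also be estimated within $O_K(n^{-1/2})$ by $O(\log 2n)$ queries to $\mathrm{VSTAT}(n)$.*

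**Proof.** The first claim is the median-of-means bound (Lugosi and Mendelson, 2019). For the second, which is also standard, we may assume that $W\ge0$. Query $q_0=W1\{W\le1\}$ and $q_l=2^{-l}W1\{2^{l-1}<W\le2^l\}$ for $2\le2^l\le\sqrt n$. Since $Eq_l\le16K2^{-4l}$ for $l\ge1$, the errors weighted by $2^l$ sum to $O_K(n^{-1/2})$. The omitted part of $EW$ is at most $8Kn^{-3/2}$. □

### B. Growth of the Sparsity Exponent

Throughout this part, $T=\sqrt k$. By monotonicity in $C$, Theorem 3.1(1) follows from the next two results.

**THEOREM B.1.** *For $\delta\in(0,1/2)$ there is $a>0$ such that $r(k,1+e^{-ak})>(1/2-\delta)k$ for all large $k$.*

**Proof.** Let $m=\lfloor(1/2-\delta)k\rfloor$, and let $g$ be the Chebyshev polynomial defined by $g(T\cos u)=\cos ku$. Choose $\eta\in(0,1/3)$ so that $b=1-3\eta$ satisfies $b^2>1-2\delta$. Call a quantity *negligible* if it is at most $e^{-ck}$ for $k\ge k_0$, where $c>0$ and $k_0$ depend only on $\delta$. In Steps 1–3, $F=p\phi$ with $p\in\mathcal P_m$ and $\int F^2dz=1$.

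*Step 1: localization.* Both $F$ and $\mathcal FF/\sqrt{2\pi}$ are combinations of $\psi_0,\dots,\psi_m$ with unit coefficient vectors. By Cauchy–Schwarz and Lemma A.1(3), their squared moduli at $z$ are at most
$$[\pi(1-e^{-4t})]^{-1/2}\exp(2mt-z^2\tanh t).$$
Fix $t>0$ with $b^2\tanh t>(1-2\delta)t$. The suprema and integrals of $|F|$ and $|\mathcal FF|$ outside $[-bT,bT]$ are then negligible. By Cauchy–Schwarz on that interval and Fourier inversion, $\int|\mathcal FF|$ and $\sup|F|$ are at most $k$ for large $k$.

*Step 2: polynomial approximation.* Put $R(z)=F(z)\sqrt{T^2-z^2}$. We claim that $\sup_{[-T,T]}|R-q|$ is negligible for some $q\in\mathcal P_{k-1}$.

For $|\omega|\le bT$, the even periodic function $u\mapsto e^{i\omega T\cos u}$ has modulus at most $e^{bk\sinh t'}$ on $|\operatorname{Im}u|\le t'$. Its $l$th Fourier coefficient thus has modulus at most $e^{bk\sinh t'-|l|t'}$. Fix $t'>0$ with $b\sinh t'<(1-2\eta)t'$. The coefficients with $|l|>(1-2\eta)k$ then have negligible total modulus. Insert the truncated series in the inversion formula for $F$, use Step 1, and take real parts. This gives a polynomial $q_1$ of degree at most $(1-2\eta)k$ with $\sup_{[-T,T]}|F-q_1|$ negligible.

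Next, $\sqrt{1-x^2}=1-\sum_{l\ge1}\beta_lx^{2l}$ with $\beta_l>0$ and $\sum\beta_l=1$. Hence the Taylor polynomial $q_2$ of $\sqrt{T^2-z^2}$ of order $\lfloor\eta k\rfloor$ satisfies, on $[-T,T]$,
$$0\le q_2\le T,\qquad \big|q_2-\sqrt{T^2-z^2}\big|\le T|z/T|^{\eta k}.$$
The product $q=q_1q_2$ has degree less than $k$, and
$$|R-q|\le T|F-q_1|+T|F|\,|z/T|^{\eta k}.$$
The last term is negligible for $|z|\le bT$ because $b<1$, and for $bT\le|z|\le T$ by Step 1. This proves the claim.

*Step 3: approximate quadrature on level sets.* For $v\in[0,2\pi)$ and $0\le j<k$, put
$$u_j=\frac{v+2\pi j}k,\qquad z_j=T\cos u_j,\qquad w_j=\frac\pi k\,\phi(z_j)\sqrt{T^2-z_j^2}.$$
Then $g(z_j)=\cos v$ and $w_jp(z_j)=\frac\pi kR(z_j)$. Since $q(T\cos u)$ is a trigonometric polynomial of degree less than $k$,
$$\frac\pi k\sum_jq(z_j)=\frac12\int_0^{2\pi}q(T\cos u)\,du.$$
Also $\frac12\int_0^{2\pi}R(T\cos u)\,du=\int_{-T}^TF$. By Steps 1 and 2, there is $c=c(\delta)>0$ such that, with $\rho=e^{-ck}$ and $k$ large,
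$$\sup_{[-T,T]}|R-q|\le\rho^3,\qquad\Big|\int p\phi-\sum_jw_jp(z_j)\Big|\le\rho^3.\tag{B.1}$$

Now let $v\in\mathcal V=\{v\in[0,2\pi):|\sin v|\ge\rho\}$. The $z_j$ are then distinct, and $|g'(z_j)|\ge k\rho/T$, while $|g'|\le k^2/T$ on $[-T,T]$. So the Lagrange polynomials
$$\frac{g(z)-g(z_j)}{(z-z_j)g'(z_j)}$$
are bounded by $k/\rho$ on $[-T,T]$. Consequently $\sum_j|q(z_j)|\ge(\rho/k)\sup_{[-T,T]}|q|$.

Since $\int_{-bT}^{bT}F^2\ge1/2$, we have $\sup|R|\ge\frac12\sqrt{T(1-b^2)}$. Thus $\sup_{[-T,T]}|q|\ge1$ for large $k$, and
$$\sum_jw_j|p(z_j)|\ge\pi\rho/k^2-\pi\rho^3\ge\rho^2.$$
With (B.1) and homogeneity, this gives
$$\Big|\int p\phi-\sum_jw_jp(z_j)\Big|\le\rho\sum_jw_j|p(z_j)|\qquad(p\in\mathcal P_m,\ v\in\mathcal V).\tag{B.2}$$

*Step 4: exact correction.* By (B.2) and the Hahn–Banach theorem in the weighted space $\ell^1(w)$, there are $\xi_j(v)\in[-\rho,\rho]$ such that
$$\sum_jw_j(1+\xi_j)p(z_j)=\int p\phi\qquad(p\in\mathcal P_m).\tag{B.3}$$
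Choose the solution in $[-\rho,\rho]^k$ of least Euclidean norm. It is measurable in $v$, being the pointwise limit of the ridge-penalized least squares solutions on this cube, which are continuous in $v$.

Draw $v$ uniformly from $\mathcal V$, and set $U=u_j$ with probability $w_j(1+\xi_j)$. These probabilities sum to one by (B.3) with $p=1$. Let $Z=T\cos U$. Then $g(Z)=\cos v$, and (B.3) gives $E[h_l(Z)\mid v]=0$ for $1\le l\le m$. The pair is therefore exact to order $m$.

The density of $U$ is at most $\pi(1+\rho)|\mathcal V|^{-1}\phi(T\cos u)\,T|\sin u|$, and $|\mathcal V|\ge2\pi(1-\rho)$. The map $u\mapsto T\cos u$ is two-to-one. So the density of $Z$ is at most
$$\frac{1+\rho}{1-\rho}\,\phi\le(1+e^{-ck/2})\phi$$
for large $k$. □

**THEOREM B.2.** *For $\delta\in(0,1/2)$ there is $a>0$ such that $r(k,e^{ak})\le(1/2+\delta)k$ for all large $k$.*

**Proof.** Let $C=e^{ak}$, with $a\in(0,1)$ to be chosen. Suppose that $(g,f)$ attains $r=r(k,C)>(1/2+\delta)k$. The positive constants $A_i$ and $c_1$ depend only on $\delta$, and $k$ is large in terms of $\delta$ and $a$.

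The variable $g(Z)$ has no atoms. After an affine change of $g$, each of the events
$$\{g(Z)\le0\},\qquad\{0<g(Z)<1\},\qquad\{g(Z)\ge1\}$$
has probability $1/3$. Let $f_-,f_0,f_+$ be the corresponding conditional densities. Each is at most $3C\phi$ and has the moments of $\gamma$ up to order $r-1$.

*Step 1: the set $E=\{0<g<1\}$ meets every short interval.* Let $N=\lfloor r/2\rfloor$. On $[-T,T]$ we have $N+\frac12-\frac{z^2}4\ge\delta k/4$. By Sturm comparison, every closed subinterval of length $2\pi/\sqrt{\delta k}$ contains a zero of $h_N$.

Divide $[-T,T]$ into at most $k$ cells of equal length $\ell\in[8\pi/\sqrt{\delta k},16\pi/\sqrt{\delta k}]$. Each cell $I$ contains three consecutive zeros $x_{i-1},x_i,x_{i+1}$. Lemma A.1(1)–(2) gives $\int_If_0\ge e^{-x_i^2/2}/k$. On $I$ we have $f_0\le3Ce^{T\ell}e^{-x_i^2/2}$, and $f_0$ vanishes outside $E$. Since $T\ell$ and $\ell$ are bounded in terms of $\delta$,
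$$|E\cap I|\ge\ell/(A_1Ck).\tag{B.4}$$

*Step 2: a uniform bound for $g$.* Let $\zeta$ range over the at most $k$ complex zeros of $g$, with multiplicity. For $z\in I$ and $x\in E\cap I$,
$$|g(z)|\le\frac{|g(z)|}{|g(x)|}\le\prod_\zeta\Big(1+\frac\ell{|x-\zeta|}\Big).$$
Hence $\log^+|g(z)|\le\sum_\zeta\Lambda_I(\zeta)$, where $\Lambda_I(\zeta)$ is the mean of $\log(1+\ell/|x-\zeta|)$ over $x\in E\cap I$.

Among sets of a given measure, this mean is largest for an interval centered at $\operatorname{Re}\zeta$. So (B.4) gives
$$\Lambda_I(\zeta)\le1+\log(1+2A_1Ck).$$
We use this bound for the at most three cells at distance less than $\ell$ from $\operatorname{Re}\zeta$. For each $j\ge1$, at most two cells have distance in $[j\ell,(j+1)\ell)$, and for these $\Lambda_I(\zeta)\le1/j$. Thus $\sum_I\Lambda_I(\zeta)\le A_2\log(Ck)$, and
$$\int_{-T}^T\log^+|g|\le k\ell A_2\log(Ck)\le A_3\,a\,kT.$$
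By Markov's inequality, $|g|\le e^{\sqrt ak}$ on $[-T,T]$ outside a set of measure $A_3\sqrt a\,T$. When $A_3\sqrt a\le1$, the Remez inequality yields
$$M:=\sup_{[-T,T]}|g|\le\exp(A_4a^{1/4}k).\tag{B.5}$$

*Step 3: the difference $\Delta=f_+-f_-$ has almost no low frequencies.* The entire function $\mathcal F\Delta$ has a zero of order at least $r$ at the origin. It satisfies $|\mathcal F\Delta(\omega)|\le3Ce^{(\operatorname{Im}\omega)^2/2}$, and so
$$|e^{\omega^2/4}\mathcal F\Delta(\omega)|\le3Ce^{|\omega|^2/4}\qquad(\omega\in\mathbb C).$$
Apply the Schwarz lemma on the disc of radius $\sqrt{2r}$. For real $\omega$ with $t=\omega^2/(2r)\le1$, it gives
$$|\mathcal F\Delta(\omega)|\le3C(te^{1-t})^{r/2}.$$
Put $\eta=\delta/2$. Since $(1+\eta)^2<1+2\delta<2r/k$,
$$|\mathcal F\Delta(\omega)|\le3Ce^{-c_1k}\qquad(|\omega|\le(1+\eta)T).\tag{B.6}$$
For all real $\omega$ we also have $|\mathcal F\Delta(\omega)|\le2$.

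*Step 4: the function $F(z)=g(z)e^{-3z^2}$ has almost no high frequencies.* Write $\cos(u+i\tau)=\xi+it$ with $|t|\le1$. Then
$$\sinh^2\tau\le\xi^2+t^2,\qquad|\cos u|\le|\xi|,\qquad|\sin u\sinh\tau|=|t|.$$
If $|\xi|\ge1/2$, the first relation gives $|\tau|\le|t|+2\xi^2$. If $|\xi|\le1/2$, the other two give $|\tau|\le|t|/\sqrt{1-\xi^2}\le|t|+2\xi^2$. Bernstein's inequality now shows that
$$|F(x+iy)|\le M\exp(T|y|+3y^2-x^2)\qquad(|y|\le T).$$
Shifting the contour of integration gives
$$|\mathcal FF(\omega)|\le\sqrt\pi M\exp\{-(|\omega|-T)y+3y^2\}\qquad(0\le y\le T).$$
Taking $y=0$ and $y=\eta T/6$ in turn, we obtain for large $k$
$$\sup|\mathcal FF|\le\sqrt\pi M,\qquad\int_{|\omega|>(1+\eta)T}|\mathcal FF|\le Me^{-\eta^2k/12}.\tag{B.7}$$

*Step 5: contradiction.* We have $g\ge1$ where $f_+>0$, and $g\le0$ where $f_->0$. Also $f_+$ has second moment one. By Jensen's inequality,
$$\int F\Delta\ge\int e^{-3z^2}f_+\ge e^{-3}.$$
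On the other hand, Parseval's identity with (B.5)–(B.7) gives
$$\int F\Delta\le e^{A_4a^{1/4}k}\big(3Te^{(a-c_1)k}+e^{-\eta^2k/12}\big).$$
If $a$ is small in terms of $\delta$, the right side tends to zero as $k\to\infty$. This is a contradiction. □

**Proof of Theorem 3.1(2).** Let $g=h_k$ and
$$g^*(z)=E\,\frac{g(G)-g(z)}{G-z}=E\int_0^1g'(tz+(1-t)G)\,dt.$$
If $g-y$ has $k$ distinct real zeros $z_i$, Lagrange interpolation gives
$$Ep(G)=\sum_i\frac{g^*(z_i)}{g'(z_i)}\,p(z_i)\qquad(p\in\mathcal P_{k-1}).\tag{B.8}$$
For $y=0$ this is the Gauss rule, whose weights satisfy $e^{-4k}\le\lambda_i\le1$ by Lemma A.1. Hence $g^*(x_i)=1/g'(x_i)$, with $|g'(x_i)|\ge1$ and $e^{-2k}\le|g^*(x_i)|\le1$.

Since $g''=\sqrt{k(k-1)}\,h_{k-2}$, Cramér's inequality bounds both $|g''(z)|$ and $|(g^*)'(z)|$ by $2ke^{z^2/4}$. This is at most $e^{4k}$ for $|z|\le3\sqrt k$. On $I_i=\{|z-x_i|\le e^{-6k}/2\}$, the functions $g'$ and $g^*$ therefore keep a common sign, with $|g'|\ge1/2$ and $|g^*|\le2$. The $I_i$ are disjoint because the sign of $g'(x_i)$ alternates. Each $g(I_i)$ contains $[-y_0,y_0]$, where $y_0=e^{-6k}/4$.

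Draw $Y$ uniformly from $[-y_0,y_0]$, and let $Z$ be a zero of $g-Y$ chosen with the positive weights in (B.8). The pair is exact to order $k-1$. The density of $Z$ is at most $|g^*|/(2y_0)\le4e^{6k}$ on $\bigcup_iI_i\subset[-3\sqrt k,3\sqrt k]$, and vanishes elsewhere. Its ratio to $\phi$ is at most $4\sqrt{2\pi}\,e^{10.5k}\le e^{12k}$. □

### C. Proofs of the Statistical Results

**Proof of Theorem 3.2.** All constants depend only on $(k,C,B)$. We first assume that every estimate has the requested accuracy. The steps are analyzed in reverse order, which is the order in which the constants are chosen. We use twice that $|\widehat z-z|\le\tau$ implies
$$|S_\tau(\widehat z)|\le|z|,\qquad|S_\tau(\widehat z)-z|\le2\tau.\tag{C.1}$$

*Refitting.* Let $b_\pm=(\pm\theta_0,c^\pm)$, where $c^\pm$ is the coefficient vector of $g(\pm\,\cdot)$. Then
$$\mathcal R(u,c)-\mathcal R(b_\pm)=E[g_c(u'x)-g(\theta_0'x)]^2,\tag{C.2}$$
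so both points minimize $\Phi$. By symmetry it is enough to treat $b_+$.

Take a unit direction $(\alpha\theta_0+\beta v,\dot c)$, where $v\perp\theta_0$ is a unit vector, and put $U=\theta_0'x$ and $V=v'x$. The second derivative of $\Phi$ at $b_+$ in this direction is
$$2E[g_{\dot c}(U)+(\alpha U+\beta V)g'(U)]^2+8\alpha^2.$$
By Lemma A.2(1), the expectation is at least $c_*$ times its value under $\gamma_2$. The resulting lower bound is continuous in $(\alpha,\beta,\dot c,g)$. Since $g'\not\equiv0$, it can vanish only if $\alpha=\beta=0$ and $\dot c=0$. By compactness it is at least a positive constant.

Within distance one of $b_+$, the second and third derivatives of $\Phi$ along unit directions are bounded by a constant. Indeed, they are expectations of polynomials of bounded degree and bounded coefficients in three linear forms of $x$ of bounded norm. By polarization, the Hessian is bounded and Lipschitz there in operator norm. So there are $\mu,\varepsilon_0\in(0,1)$ such that
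$$\mu I\preceq\nabla^2\Phi(b)\preceq\mu^{-1}I\qquad\text{for }\|b-b_+\|\le\varepsilon_0.$$
On this ball, an exact gradient step of size $\mu$ multiplies the distance to $b_+$ by at most $1-\mu^2$. Apply the first inequality of (C.1) off the support of $b_+$, and the second on it. This gives
$$\|b_{i+1}-b_+\|\le(1-\mu^2)\|b_i-b_+\|+2\tau_i\sqrt{s+k+1}.$$
If $\|b_0-b_+\|\le\varepsilon_0$, induction yields
$$\|b_i-b_+\|\le\varepsilon_0\lambda^i.\tag{C.3}$$

*Validation.* For a unit vector $u$, write $\theta_0=\alpha u+\beta v$ with $\beta\ge0$ and a unit vector $v\perp u$. For $c\in\mathcal C$, the excess risk (C.2) lies between $c_*\Gamma$ and $C\Gamma$, where
$$\Gamma=\int[g_c(z_1)-g(\alpha z_1+\beta z_2)]^2d\gamma_2.$$
Both $\Gamma$ and $\|(u,c)-b_\pm\|^2=2\mp2\alpha+\|c-c^\pm\|^2$ are continuous functions of $(\alpha,\beta,c,g)$, which ranges over a compact set independent of $d$. Moreover, $\Gamma=0$ exactly when $(u,c)\in\{b_+,b_-\}$.

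Hence there is $\rho\in(0,1)$ such that excess risk below $\rho$ places $(u,c)$ within $\varepsilon_0$ of $b_+$ or $b_-$. By uniform continuity, there is also $\varepsilon_1\in(0,1)$ such that, whenever $\beta<\varepsilon_1$, some point of an $\varepsilon_1$-net of $\mathcal C$ gives excess risk below $\rho/4$. If $\mathcal U$ contains a vector with $\beta<\varepsilon_1$, the selected $b_0$ has excess risk below $3\rho/4$, and (C.3) applies.

*Screening.* Take $\Omega$ and $\eta_*$ from Lemma A.2(2) with $\varepsilon=\varepsilon_1$. Choose $\eta\in(0,1)$ with $4\eta\le\eta_*\min_\Omega e^{-B^2\omega^2}$. By construction, every listed vector has at most $m$ nonzero entries at the start of a round, and $s\le m=O(s)$.

Suppose that $u\in\mathcal U$ has $\beta\ge\varepsilon_1$. The vector $v$ lies in the span of $u$ and $\theta_0$, so $\|v\|_1\le\sqrt{2m}$. By Lemma A.2(2), Assumption 3.1 and (2.2), one of the arrays $M$ satisfies $|\langle M,v^{\otimes j}\rangle|\ge2\eta$. If $\pi$ is the ratio of the regressor density to $\phi_d$, Bessel's inequality gives
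$$\|M\|^2=\sum_{|p|=j}\big(E[\psi(\omega y+\xi u'x)\mathcal H_p(x)]\big)^2\le\int\pi^2d\gamma_d\le C.$$
By (C.1), $\|\widetilde M\|^2\le C$ and
$$\|\widetilde M'v\|\ge|\langle\widetilde M,v^{\otimes j}\rangle|\ge2\eta-2\tau\|v\|_1^j\ge\eta.$$
The singular values that are not retained are at most $\eta/2$. Therefore some retained singular vector $w_*$ satisfies $C(w_*'v)^2\ge3\eta^2/4$, and so $|w_*'v|\ge2\kappa$.

Deleting the small entries changes this inner product by at most $\kappa$. Removing the component along $u$ leaves it unchanged, and normalizing cannot reduce its modulus. Thus $|w'\theta_0|=\beta|w'v|\ge\kappa\varepsilon_1$.

The projection of $\theta_0$ on the plane of $u$ and $w$ now has squared length at least $\alpha^2+(\kappa\varepsilon_1)^2$. Some new vector makes an angle at most $\kappa\varepsilon_1/2$ with this projection. Its squared inner product with $\theta_0$ is at least $\alpha^2+\frac34(\kappa\varepsilon_1)^2$. Such a gain cannot occur in all $\lceil2/(\kappa\varepsilon_1)^2\rceil$ rounds. The final list therefore contains a vector with $\beta<\varepsilon_1$.

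*Sample size.* As long as the earlier estimates are accurate, every function whose mean is requested has a bounded fourth moment, by Assumptions 3.1–3.3. The list has bounded size. Screening and validation thus request $O(d^r)$ means, in a bounded number of rounds, with tolerances of order at least $s^{-r/2}$. By Lemma A.3, $O(s^r\log d)$ observations suffice, with total failure probability at most $1/(2d)$. This is at most $n/2$ observations when $A$ is large.

Run $I$ refitting iterations, and allow failure probability $2^{i-I}/(2d)$ at iteration $i<I$. The number of observations needed is
$$O\Big(\sum_{i<I}s\lambda^{-2i}(\log d+I-i)\Big)\le A_1s\lambda^{-2I}\log d.$$
Take the largest $I$ for which the right side is at most $n/2$. Then $\lambda^I=O(\sqrt{s\log d/n})$. Normalizing $u$ at most doubles its error, so (C.3) proves part 1, with $A'$ independent of $A$.

Finally, enlarge $A$ so that $A>4B^2A'^2$. Since $r\ge2$, the error is below $1/(2B\sqrt s)$, which proves part 2. □

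**Proof of Theorem 4.1.** Let $p_Y$ be the density of $y$. Then $dP_\theta/dP_0=L(\theta'x,y)$, where
$$L(z,y)=\frac{f(z)\phi(y-g(z))}{\phi(z)p_Y(y)}\le\frac C{2p_Y(y)}.$$
The Hermite coefficients of $L(\cdot,y)$ are $\zeta_j(y)=E[h_j(Z)\mid y]$. By exactness, independence of the error, and Jensen's inequality,
$$\zeta_0=1,\qquad\zeta_j=0\quad(1\le j<r),\qquad E\zeta_j^2\le C.\tag{C.4}$$

Put $b=2\sqrt{Cn}$. Since $Ey^2\le2C$, we have $P(|y|>b)\le1/(2n)$. Define
$$\bar L_\theta=(L(\theta'x,y)-1)\,1\{|y|\le b\}.$$
Then $E_0\bar L_\theta=0$, and the bound on $L$ gives $E_0\bar L_\theta^2\le Cb$. If $|\theta'\vartheta|\le\nu/s$, then (C.4) gives
$$|E_0\bar L_\theta\bar L_\vartheta|\le C\sum_{j\ge r}(\nu/s)^j\le\frac1{16n}.\tag{C.5}$$
For fixed $\theta\in\Theta_+$, the condition $|\theta'\vartheta|\le\nu/s$ can fail only if the supports share at least $\nu$ coordinates besides the first. This happens for a fraction at most $(s^2/d)^\nu$ of all $\vartheta\in\Theta_+$.

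Fix a query $q$, and let $p_0=E_0q$. Call $\theta$ *exposed* if $p_0$ is not a valid answer under $P_\theta$. In that case put $p=E_\theta q$ and $\Delta=|p-p_0|$. Then $\Delta>1/n$, and
$$\operatorname{Var}_0q\le p_0(1-p_0)\le p(1-p)+\Delta\le2n\Delta^2.$$
Truncation at $b$ changes $p-p_0$ by at most $1/(2n)$. Hence
$$|E_0[(q-p_0)\bar L_\theta]|\ge\Delta/2\ge\sqrt{\operatorname{Var}_0q/(8n)},$$
and the first inequality shows that $\operatorname{Var}_0q>0$.

Consider the exposed $\theta$ for which this expectation has a given sign, and suppose that they form a fraction $\varpi>0$ of $\Theta_+$. Average over them, and use Cauchy–Schwarz and (C.5):
$$\frac1{8n}\le E_0\big(\operatorname{ave}_\theta\bar L_\theta\big)^2\le\frac1{16n}+\frac{Cb\,(s^2/d)^\nu}\varpi.$$
Counting both signs, one query exposes a fraction at most $64(Cn)^{3/2}(s^2/d)^\nu\le s^{3r/2}(s^2/d)^\nu$.

Let the oracle answer $p_0$ whenever this is valid. Fix the internal randomness of the procedure, and run it with the answers $E_0q$. This produces at most $Q$ queries and an output $(u,J')$, none of which depends on $\theta$. Unless one of these queries exposes $\theta$, the actual output is the same. Finally, $E(u'\theta)^2\le1/s$ and $P(\operatorname{supp}\theta=J')\le1/s$. Markov's inequality and a union bound complete the proof. □

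**Proof of Corollary 4.1.** Run the procedure of Section 2.3 with the query estimates of Lemma A.3. For $n=As^r$ and large $A$, they are accurate enough for screening and validation. Continue refitting while $\tau_i$ exceeds the available accuracy $O(n^{-1/2})$. By (C.3) the final error is $O(\sqrt{s/n})$, which is below $1/(2B\sqrt s)$ for large $A$.

For the converse, note that $s^2/d\le d^{-\epsilon/(2+\epsilon)}$ and $s^{3r/2}\le d^r$. Apply Theorem 4.1 with a fixed integer $\nu>(L+r)(2+\epsilon)/\epsilon$ and $c=\nu^{-r}/(32C)$. □

**Proof of Theorem 4.2.** Conditionally on the responses, project the averaged likelihood ratio on the polynomials of degree at most $D$ in the regressors. The projection has mean one. Its squared norm is
$$\mathcal N=E_{\theta,\vartheta}\sum_{j_1+\dots+j_n\le D}\ \prod_{t=1}^n(E\zeta_{j_t}^2)(\theta'\vartheta)^{j_t},$$
where $\theta$ and $\vartheta$ are independent and uniform on $\Theta$. By Cauchy–Schwarz, it suffices to show that $\mathcal N-1\le2e^{-\Lambda/4}$.

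If the supports are disjoint, the sum equals one. They share exactly $l\ge1$ coordinates with probability at most $e^{-l\Lambda}$. In that case $|\theta'\vartheta|\le l/s\le e^{l/\nu}\nu/s$. By (C.4), the sum is then at most
$$e^{Dl/\nu}\big(1+2C(\nu/s)^r\big)^n\le e^{l\Lambda/2+\Lambda/4}.$$
Since $e^{-\Lambda/2}\le1/2$, we obtain $\mathcal N-1\le e^{\Lambda/4}\sum_{l\ge1}e^{-l\Lambda/2}\le2e^{-\Lambda/4}$. □
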